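# Bounding Latent Value Expansion through a Single Transition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the value expansion guarantee for Optimal Transport MDPs, the main theorem of Röpke et al. (Theorem 6.1). The guarantee bounds the expected error of an $H$-step latent rollout by the local reward, transition and value losses. Its original proof telescopes over hybrid rollouts that begin in the environment and end in the model. Our proof is one identity about a single transition, followed by the triangle inequality. It uses the classical Bellman error recursion, with the value loss of the critic as the initial condition, and retains the original hypotheses and constants. Additionally, we show that the bound can hold with equality at every horizon, and we correct the threshold that determines the best rollout horizon.

## KEYWORDS

Reinforcement learning, Model-based value expansion, Optimal transport

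## 1 INTRODUCTION

*Model-based reinforcement learning* lets an agent improve its value estimates with simulated experience. In *model-based value expansion* (MVE), the agent follows its policy in a learned model for $H$ steps and lets a critic estimate the remaining return [3]. When the model operates on latent states, this estimate inherits errors from the learned rewards, the learned transitions and the critic.

Röpke et al. [9, Theorem 6.1] bound the combined effect of these errors for *Optimal Transport MDPs* (OT-MDPs). Their bound involves only *local* losses, which are averages over the states that the policy visits in the real environment. To prove it, they replace model steps by real steps one at a time and track the effect on the entire rollout.

We show that it suffices to study one transition. The quantity to be bounded is itself a value loss: that of the critic obtained after $H$ latent Bellman backups. One backup turns a value loss $\varepsilon$ into at most $\gamma\varepsilon$ plus the one-step model error, and iterating this inequality gives the theorem. The proof relies on the definitions alone.

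## 2 RELATED WORK

**Value expansion.** Feinberg et al. [3] introduce MVE and bound its error in terms of multi-step prediction errors. Xiao et al. [11, Theorem 1] obtain a bound from one-step Wasserstein errors by telescoping over hybrid rollouts. Röpke et al. [9, Appendix A] extend that argument to an encoder, learned rewards and an inexact critic. To our knowledge, theirs is the only earlier proof of the theorem considered here. Asadi et al. [1] and Zhu et al. [12, Appendix C.5] give related finite-horizon bounds on differences of expected returns.

**Local losses.** The argument closest to ours is due to Gelada et al. [4, Lemma 3]. They combine the Bellman equations with stationarity to compare the exact infinite-horizon action values of a real and a latent MDP. Delgrange et al. [2] develop such guarantees for discrete latent spaces. We borrow the decomposition of Gelada et al. and apply it to successive backups of an arbitrary critic, in place of the latent fixed point.

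**Error propagation.** One-step error recursions are standard in proofs of the *simulation lemma* of Kearns and Singh [5] and in the analysis of approximate value iteration [7]. Lobel and Parr [6] review the recursive proof of that lemma and sharpen the bound for uniformly bounded model errors. That a Markov kernel is non-expansive under its stationary distribution is also classical [10]. We claim none of these techniques as new. Our contribution is to show that they yield the full guarantee of [9] without the hybrid construction.

## 3 BACKGROUND

### 3.1 Markov Decision Processes

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $\mathbf P$, bounded reward function $\mathcal R$ and discount factor $\gamma\in[0,1)$ [8]. All maps and kernels are measurable, and we write $\mu f=\int f\,d\mu$.

For a stationary policy $\pi$, let $\mathcal R_\pi$ and $\mathbf P_\pi$ denote the reward and the kernel averaged over $a\sim\pi(\cdot\mid s)$. The kernel acts on functions by $(\mathbf P_\pi f)(s)=\mathbf P_\pi(\cdot\mid s)f$. The *value function* is $V^\pi=\sum_{t\ge0}\gamma^t\mathbf P_\pi^t\mathcal R_\pi$. Separating the term $t=0$ gives

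$$V^\pi=\mathcal R_\pi+\gamma\mathbf P_\pi V^\pi. \tag{1}$$

A distribution $\xi$ is *stationary* for $\pi$ if drawing $s\sim\xi$ and then $s'\sim\mathbf P_\pi(\cdot\mid s)$ yields $s'\sim\xi$.

### 3.2 Optimal Transport

For distributions $\mu,\nu$ on a space with metric $d$, the *Wasserstein distance* $\mathcal W_d(\mu,\nu)$ is the infimum of $\mathbb E\,d(x,y)$ over all couplings of $x\sim\mu$ and $y\sim\nu$. If $f$ is bounded and $K$-Lipschitz, every coupling satisfies $|\nu f-\mu f|\le\mathbb E|f(y)-f(x)|\le K\,\mathbb E\,d(x,y)$. Hence

$$|\nu f-\mu f|\le K\,\mathcal W_d(\mu,\nu). \tag{2}$$

### 3.3 Latent MDPs

A *latent MDP* has a complete separable metric space of states $(\overline{\mathcal S},\bar d)$, a kernel $\overline{\mathbf P}$ and a bounded reward function $\overline{\mathcal R}$. It shares $\mathcal A$ and $\gamma$ with the real MDP, and an *encoder* $\phi:\mathcal S\to\overline{\mathcal S}$ links the two. The setting of [9] is the case of a discrete latent space with $\bar d(x,y)=\mathbf 1[x\ne y]$.

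Fix a latent policy $\bar\pi$, which acts in the real MDP through $a\sim\bar\pi(\cdot\mid\phi(s))$. Let $V^{\bar\pi}$ be its value function and $\xi_{\bar\pi}$ a stationary distribution, both in the real MDP. Fix also a bounded *latent critic* $\overline V^{\bar\pi}_\theta:\overline{\mathcal S}\to\mathbb R$. With $s\sim\xi_{\bar\pi}$ and $a\sim\bar\pi(\cdot\mid\phi(s))$, the *local losses* are

$$
\begin{aligned}
L_{\mathcal R}&=\mathbb E\,\big|\overline{\mathcal R}(\phi(s),a)-\mathcal R(s,a)\big|,\\
L_{\mathbf P}&=\mathbb E\,\mathcal W_{\bar d}\big(\phi_\sharp\mathbf P(\cdot\mid s,a),\ \overline{\mathbf P}(\cdot\mid\phi(s),a)\big),\\
L_V&=\mathbb E\,\big|\overline V^{\bar\pi}_\theta(\phi(s))-V^{\bar\pi}(s)\big|.
\end{aligned}
$$

Here $\phi_\sharp\mathbf P(\cdot\mid s,a)$ is the law of $\phi(s')$ for $s'\sim\mathbf P(\cdot\mid s,a)$. We assume $L_{\mathbf P}<\infty$, which is automatic for the discrete metric.

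## 4 BOUNDING THE VALUE EXPANSION ERROR

In this section, we define the model-based value, prove the guarantee, and compare the proof with earlier arguments.

### 4.1 Problem Formulation

**Definition 4.1.** The *model-based value* at depth $h\ge0$, written $\overline V^{\bar\pi}_{\theta,h}$ in [9], is

$$v_h=\sum_{t=0}^{h-1}\gamma^t\,\overline{\mathbf P}_{\bar\pi}^{\,t}\,\overline{\mathcal R}_{\bar\pi}+\gamma^h\,\overline{\mathbf P}_{\bar\pi}^{\,h}\,\overline V^{\bar\pi}_\theta .$$

Thus $v_0$ is the critic, and separating the term $t=0$ gives

$$v_{h+1}=\overline{\mathcal R}_{\bar\pi}+\gamma\,\overline{\mathbf P}_{\bar\pi}v_h. \tag{3}$$

The original theorem contains a constant $K$, which its proof specifies as a common Lipschitz constant of $v_0,\dots,v_{H-1}$ [9, Eqs. (57)–(59)]. We use the same constant. Our boundedness assumptions add nothing to that setting, since Lipschitz functions for the discrete metric are exactly the bounded ones.

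### 4.2 A Proof From One Transition

**Theorem 4.2** ([9, Theorem 6.1]). *Let $H\ge0$, and let $v_0,\dots,v_{H-1}$ be $K$-Lipschitz. Then*

$$\mathop{\mathbb E}_{s\sim\xi_{\bar\pi}}\big|v_H(\phi(s))-V^{\bar\pi}(s)\big|\le\frac{1-\gamma^H}{1-\gamma}\,\big(L_{\mathcal R}+\gamma KL_{\mathbf P}\big)+\gamma^HL_V. \tag{4}$$

*Proof.* Draw $s\sim\xi_{\bar\pi}$, $a\sim\bar\pi(\cdot\mid\phi(s))$ and $s'\sim\mathbf P(\cdot\mid s,a)$, and put $\mu=\phi_\sharp\mathbf P(\cdot\mid s,a)$ and $\nu=\overline{\mathbf P}(\cdot\mid\phi(s),a)$. Let $e_h=v_h\circ\phi-V^{\bar\pi}$ and $\varepsilon_h=\mathbb E|e_h(s)|$. Since $\mathbb E[v_h(\phi(s'))\mid s,a]=\mu v_h$, subtracting Eq. (1) at $s$ from Eq. (3) at $\phi(s)$ gives

$$e_{h+1}(s)=\mathbb E\Big[\big(\overline{\mathcal R}(\phi(s),a)-\mathcal R(s,a)\big)+\gamma\,(\nu v_h-\mu v_h)+\gamma\,e_h(s')\ \Big|\ s\Big]. \tag{5}$$

Let $h<H$. The mean absolute value of the first summand is $L_{\mathcal R}$. That of the second is at most $\gamma KL_{\mathbf P}$, by Eq. (2). That of the third is $\gamma\varepsilon_h$, because $s'\sim\xi_{\bar\pi}$. By the triangle inequality,

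$$\varepsilon_{h+1}\le L_{\mathcal R}+\gamma KL_{\mathbf P}+\gamma\,\varepsilon_h. \tag{6}$$

Iterating from $\varepsilon_0=L_V$ gives Eq. (4). □

### 4.3 Comparison With Earlier Proofs

**Hybrid rollouts.** The proof in [9, Eqs. (20)–(60)] defines a value $U_h$ for $h$ real steps followed by $H-h$ latent steps. It expands $U_h$ in two ways, computes consecutive differences and telescopes them. The endpoint $U_H$ still contains the critic, so a further identity is needed to reach $V^{\bar\pi}$. The resulting sums are then bounded under the multi-step state distributions.

Our proof compares each $v_h$ directly with $V^{\bar\pi}$, which a real backup leaves unchanged. This removes the hybrid values, both expansions, the endpoint correction and all estimates under multi-step distributions. The critic needs no separate treatment, as its loss is the initial value of the recursion.

**The simulation lemma.** The usual recursive proof, reproduced in [6, Appendix A], propagates the error through the *model* kernel and bounds it in the supremum norm. Local losses do not control that term, because the model may visit latent states that the data never covers. Following Gelada et al. [4], Eq. (5) propagates the error through the *real* kernel, which preserves $\xi_{\bar\pi}$.

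**The infinite-horizon bound.** If the critic is the exact latent value function, then $v_h=v_0$ for all $h$, and Eq. (6) rearranges to $L_V\le(L_{\mathcal R}+\gamma KL_{\mathbf P})/(1-\gamma)$. This is the state-value form of [4, Lemma 3]. Arbitrary critics and finite horizons therefore require no estimate beyond those already needed for this special case.

## 5 INTERPRETING THE BOUND

In this section, we make the constant explicit, show that the bound is attained, and determine the horizon that minimises it. The proof of Theorem 4.2 does not depend on these results.

### 5.1 The Lipschitz Constant

For the discrete metric, a single constant serves all horizons. Write $\operatorname{sp}(f)=\sup f-\inf f$. The proof of the next result is in Appendix A.

**Proposition 5.1.** *For the discrete metric, every $v_h$ is Lipschitz with constant $K=\max\{\operatorname{sp}(v_0),\ \operatorname{sp}(\overline{\mathcal R})/(1-\gamma)\}$.*

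### 5.2 Tightness

The following example shows that no smaller bound can be stated in terms of the same quantities.

**Proposition 5.2.** *For all $r,k,\ell\ge0$ and $p\in[0,1]$, there is an instance with the discrete metric and $(L_{\mathcal R},L_{\mathbf P},L_V)=(r,p,\ell)$ in which every $v_h$ has Lipschitz constant $K=k$ and Eq. (4) is an equality for every $H$.*

*Proof.* Take a real MDP with one state, one action and zero reward, so that $V^{\bar\pi}=0$. Let $\overline{\mathcal S}=\{0,1\}$ and encode the real state as $0$. For $z\in\{0,1\}$, set

$$\overline{\mathbf P}(1\mid z)=p,\qquad\overline{\mathcal R}(z)=r+kz,\qquad v_0(z)=\ell+kz.$$

The losses are $r$, $p$ and $\ell$. By Eq. (3) and induction, $v_h(z)=c_h+kz$, where $c_0=\ell$ and $c_{h+1}=r+\gamma kp+\gamma c_h$. Each $v_h$ thus has Lipschitz constant $k$. Since $c_h\ge0$, we have $\varepsilon_h=c_h$, so Eq. (6) is an equality at every step. □

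### 5.3 Choosing the Horizon

**Corollary 5.3.** *Let $\gamma>0$, let every $v_h$ be $K$-Lipschitz, and put $B=(L_{\mathcal R}+\gamma KL_{\mathbf P})/(1-\gamma)$. If $L_V\le B$, the bound in Eq. (4) is minimised at $H=0$. Otherwise, it decreases strictly to $B$ as $H\to\infty$.*

*Proof.* The bound equals $B+\gamma^H(L_V-B)$. □

The dichotomy between $H=0$ and $H=\infty$ is due to Röpke et al. [9, Corollary 6.2]. However, their threshold omits the factor $1/(1-\gamma)$. To see that it is needed, take $\gamma=0.9$, $r=1$, $p=0$ and $\ell=2$ in Proposition 5.2. Their rule selects $H=\infty$ because $1<2$, yet both the bound and the true error increase from $2$ towards $10$.

## 6 CONCLUSION

We prove the value expansion guarantee for OT-MDPs by following the value loss through one latent Bellman backup. The argument keeps the original constants, applies to general latent metrics, and yields a bound that a two-state latent model attains at every horizon. Any sharper guarantee must therefore use information beyond the three local losses, the Lipschitz constant, the discount factor and the horizon.

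## A PROOF OF PROPOSITION 5.1

**Proposition A.1** (Proposition 5.1, restated). *For the discrete metric, every $v_h$ is Lipschitz with constant $K=\max\{\operatorname{sp}(v_0),\ \operatorname{sp}(\overline{\mathcal R})/(1-\gamma)\}$.*

*Proof.* For the discrete metric, $f$ is $K$-Lipschitz exactly when $\operatorname{sp}(f)\le K$. This holds for $v_0$ by the choice of $K$. Any average of a function lies between its infimum and supremum. So if $\operatorname{sp}(v_h)\le K$, then Eq. (3) gives

$$\operatorname{sp}(v_{h+1})\le\operatorname{sp}(\overline{\mathcal R})+\gamma\operatorname{sp}(v_h)\le(1-\gamma)K+\gamma K=K.$$

The claim follows by induction. □
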